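# The Price of Transvection Symmetry in Matrix Multiplication Tensor Decompositions in Characteristic 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decompositions of the $n\times n$ matrix multiplication tensor, over any field of characteristic 2, that are symmetric under conjugation by a transvection. Over $\mathbb Z/2\mathbb Z$ this symmetry costs nothing for $n=2,3$. We show that for all $n$ outside a set of density zero, it raises the minimum rank by between $(2-o(1))n^2$ and $(4+o(1))n^2$. Symmetry under the group generated by $t$ disjoint transpositions, each of which is a transvection, raises the minimum rank by $(2+o(1))tn^2$ whenever $t\to\infty$ and $t=o(n)$. Already for $t=2$, it rules out optimal decompositions for every sufficiently large $n$. The same results hold among decompositions with cyclic symmetry.

## 1 Introduction

Since Strassen's algorithm [1], fast matrix multiplication has been studied through the tensors $\mathcal T^{\langle n,k,m\rangle}$, which encode the product of an $n\times k$ matrix with a $k\times m$ matrix. A *decomposition* of *rank* $R$ is a list of $R$ matrix triplets with
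$$\mathcal T^{\langle n,k,m\rangle}=\sum_{r=0}^{R-1}A^{(r)}\times B^{(r)}\times C^{(r)},$$
where $\times$ is the outer product. We call the summands *terms*. A decomposition is *optimal* if its rank is as small as possible.

Searches for decompositions are often restricted to symmetric ones, in the hope that little is lost. We measure this loss for a symmetry considered by Yang [2], and for several generalizations of it. The rank of $\mathcal T^{\langle n,n,n\rangle}$ is unknown even in its exponent. Nevertheless, we can estimate the *difference* between the symmetric and unrestricted ranks, in some cases with the exact leading constant.

Throughout, $\mathbb F$ is a fixed field of characteristic 2.

### 1.1 Related work

Ballard, Ikenmeyer, Landsberg and Ryder [3] found symmetric rank-23 decompositions of $\mathcal T^{\langle3,3,3\rangle}$. Moosbauer and Poole [4] searched mod 2 under cyclic symmetry and conjugation by an involution, and reached rank 153 for $n=6$. In the negative direction, Burichenko [5] showed that a certain group $S_4\times S_3$ preserves no complex decomposition of $\mathcal T^{\langle3,3,3\rangle}$ of rank $\le23$. Without symmetry, Shpilka [6] proved the lower bound $(3-o(1))n^2$ over $\mathbb Z/2\mathbb Z$.

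Our lower bound sorts orbits of terms by their stabilizers, as in [2]. It then uses the parity argument behind the Brauer construction for permutation modules [7]. The special role of short orbits mod 2 was also noticed in [4]. Our upper bound is a form of Pan's trilinear aggregation [8], combined with an estimate for thin matrix products that goes back to Brockett and Dobkin [9].

### 1.2 Symmetries

The following de Groote transformations [10] take decompositions of $\mathcal T^{\langle n,n,n\rangle}$ to decompositions:

- cyclic: $\triangle(A,B,C)=(B,C,A)$;
- transpose: $\intercal(A,B,C)=(C^\top,B^\top,A^\top)$;
- sandwich: $\phi_{U,V,W}(A,B,C)=(UAV^{-1},VBW^{-1},WCU^{-1})$.

A decomposition is *symmetric* under a transformation that preserves its multiset of terms.

Let $R(n)$ be the rank of $\mathcal T^{\langle n,n,n\rangle}$. For a finite matrix group $G$, call a decomposition *$G$-symmetric* if it is symmetric under $\phi_{g,g,g}$ for all $g\in G$. Let $R_G(n)$ be the least rank of such a decomposition, and write $R_F(n)$ when $G=\langle F\rangle$. Define $R^\triangle(n)$ and $R_G^\triangle(n)$ by requiring cyclic symmetry as well.

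In characteristic 2, a *transvection* is a matrix $F$ with $F^2=I$ and $\operatorname{rank}(F-I)=1$. The permutation matrix of a transposition is an example.

### 1.3 Previous Work

Yang [2] applied a SAT solver to $\mathcal T^{\langle3,3,3\rangle}$ over $\mathbb Z/2\mathbb Z$. He ruled out rank $\le15$ under $\langle\triangle\rangle$, and rank $\le21$ under $\langle\triangle,\intercal\rangle$ and under $\langle\triangle,\phi_{F,F,F}\rangle$ with $F$ a transvection.

The unrestricted lower bound over this field was later raised to 21 [11, 12], then to 22 [13], and finally to 23 by Tomar [14]. This determines the minimum for all three groups. Reduced mod 2, the rank-23 decomposition in [3, §2.3] is symmetric under $\langle\triangle,\intercal\rangle$. The one in [3, §2.1] is symmetric under $\triangle$ and under conjugation by a matrix whose square is a transvection. So each minimum is 23.

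Strassen's decomposition also has cyclic and transvection symmetry [2]. Hence, over $\mathbb Z/2\mathbb Z$,
$$R^\triangle_F(n)=R(n)\qquad\text{for }n=2,3.$$
We show that this equality fails for almost all $n$, even when cyclic symmetry is dropped. To our knowledge, it was not previously known to fail for any $n$.

### 1.4 Results

Theorems 1 and 2 refer to one exceptional set $\mathcal E$ of integers, defined in Section 5. It has only $O(N^{0.38})$ elements up to $N$.

**Theorem 1.** *Let $n\ge3$ and let $F\in\mathbb F^{n\times n}$ be a transvection. Then*
$$R(n-2)+2(n-2)^2\le R_F(n)\le R(n-2)+4n^2+O(n^{3/2}).$$
*As $n\to\infty$ outside $\mathcal E$,*
$$(2-o(1))n^2\le R_F(n)-R(n)\le(4+o(1))n^2.$$
*Among all $\langle F\rangle$-symmetric decompositions, the least possible number of terms not fixed by $\phi_{F,F,F}$ is $2n^2+O(n^{3/2})$.*

Together with [6], this gives $R_F(n)\ge(5-o(1))n^2$ over $\mathbb Z/2\mathbb Z$, with no exceptional $n$.

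For a permutation group $G$, choose one orbit from each isomorphism class of its nontrivial orbits. Let $d(G)$ be the sum of their sizes. A *2-group* is a group whose order is a power of 2.

**Theorem 2.** *Fix a nontrivial 2-group $G$ of permutations of a finite set, and let it act on $n$ coordinates by adding fixed points. As $n\to\infty$,*
$$(d(G)-3-o(1))n^2\le R_G(n)-R(n)\le(d(G)+2+o(1))n^2.$$
*Outside $\mathcal E$, the lower bound improves to $(d(G)-o(1))n^2$. If $|G|\ge4$, then for every sufficiently large $n$, no optimal decomposition is $G$-symmetric.*

**Theorem 3.** *Let $G_t$ be generated by $t\ge1$ disjoint transpositions, where $2t<n$. Then*
$$R_{G_t}(n)-R(n)=2tn^2+O\big(t^{0.38}n^2+tn^{3/2}+t^2n\big).$$
*In particular, the difference is $(2+o(1))tn^2$ if $t\to\infty$ and $t=o(n)$.*

Let $\rho(m,k)$ be the rank of $\mathcal T^{\langle m,m,k\rangle}$.

**Theorem 4.** *Fix $0<\varepsilon<1$. As $n\to\infty$ outside a set of density zero, every involution $F\in\mathbb F^{n\times n}$ with $k:=\operatorname{rank}(F-I)\le n^{1-\varepsilon}$ satisfies*
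$$(2-o(1))\,\rho(n-2k,k)\le R_F(n)-R(n)\le(6+o(1))\,\rho(n-2k,k),$$
*uniformly in $F$.*

All four theorems remain true when $R$ and $R_G$ are replaced by $R^\triangle$ and $R^\triangle_G$. Table 1 summarizes the bounds.

## 2 Notation

We prove both versions together. From here on, $R$ and $R_G$ may be read consistently with or without the superscript $\triangle$. The symbol $\rho$ always denotes unrestricted rank.

- We view $\mathcal T^{\langle n,n,n\rangle}$ as the form $\operatorname{tr}(XYZ)$, and a term as a product $a(X)b(Y)c(Z)$ of linear forms. For a permutation matrix $g$, the map $\phi_{g,g,g}$ replaces $a(X)$ by $a(g^{-1}Xg)$, and acts in the same way on $b$ and $c$.
- Deleting zero terms and pairs of equal terms preserves both the sum and its symmetries. In lower bounds we may therefore treat a decomposition as a set of nonzero terms.
- *Tripling* a decomposition of a $\triangle$-invariant form means concatenating its three cyclic images. Since $3=1$ in $\mathbb F$, this gives a $\triangle$-symmetric decomposition of the same form. It preserves $G$-symmetry.
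- The function $R(n)$ is nondecreasing, as one sees by setting a row and a column to zero. We put $R(0)=0$.
- An involution $F$ with $\operatorname{rank}(F-I)=k$ has $k$ Jordan blocks of size 2 and no larger ones. It is therefore similar to a product of $k$ disjoint transpositions. Since $\phi_{U,U,U}$ commutes with $\triangle$, we may take $F$ to be this permutation matrix.

We use standard facts about unrestricted rank [15, Ch. 14–15]. It is unchanged by permuting the three dimensions, and it is submultiplicative under Kronecker products. For $m,k\ge1$,
$$\rho(m,k)\ge m^2,\qquad \rho(m,k)\ge(m^2k)^{\omega/3},\qquad \rho(n,n)\le n^{\omega+o(1)},\tag{1}$$
where $\omega$ is the exponent of matrix multiplication over $\mathbb F$. We have $2\le\omega<2.376$ [16]. By tripling, $R(n)\le n^{\omega+o(1)}$ in both readings.

Suppose the indices are split into a set $J$ of size $m$ and a set $\Omega$ of size $s$. Sorting the monomials $X_{ij}Y_{jk}Z_{ki}$ by the number of indices in $\Omega$ gives
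$$\operatorname{tr}(XYZ)=\mathcal T_J+\mathcal B_{J,\Omega}+\mathcal C.\tag{2}$$
The *core* $\mathcal T_J$ is a copy of $\mathcal T^{\langle m,m,m\rangle}$. The *border* is
$$\mathcal B_{J,\Omega}=\sum_{i,j\in J}\sum_{h\in\Omega}\big(X_{ij}Y_{jh}Z_{hi}+Y_{ij}Z_{jh}X_{hi}+Z_{ij}X_{jh}Y_{hi}\big).$$
The *corner* $\mathcal C$ consists of the other $3ms^2+s^3\le3ns^2$ monomials. This set of monomials is invariant under $\triangle$ and under all permutations of $\Omega$.

## 3 Counting Orbits

**Definition 1.** An orbit of $G$ has *type* $H$ if its stabilizers are conjugate to the subgroup $H$. Such an orbit has $[G:H]$ elements.

We first show that suitable inputs isolate the orbits of terms of any one type. Lower bounds for different types can then be added.

**Lemma 5.** *Let a finite 2-group $G$ act linearly on three $\mathbb F$-vector spaces. Let $D$ be a $G$-invariant set of nonzero terms on these spaces, with sum $T$, and let $H\le G$. Restrict $X$ to $G$-fixed vectors and $Y,Z$ to $H$-fixed vectors, and put*
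$$\widehat Y=\sum_{gH\in G/H}g\cdot Y.$$
*Then each orbit in $D$ contributes a trilinear form of rank at most one to $T(X,\widehat Y,Z)$. An orbit whose type is not $H$ contributes zero.*

*Proof.* Take a term $abc\in D$ with stabilizer $L$. An element of $L$ multiplies each of $a,b,c$ by a root of unity of 2-power order. The only such root in $\mathbb F$ is 1, so $L$ fixes all three forms.

Both $X$ and $\widehat Y$ are $G$-fixed. The contribution of the orbit is therefore
$$a(X)\cdot\Big(\sum_{gH\in G/H}b(g\cdot Y)\Big)\cdot\Big(\sum_{gL\in G/L}c(g^{-1}\cdot Z)\Big),$$
which has rank at most one.

The summands of the first sum are constant on the orbits of $L$ on $G/H$. Every such orbit has even size unless it is a fixed point. So this sum vanishes unless $L$ lies in a conjugate of $H$.

Likewise, the summands of the second sum are constant on the orbits of $H$ on $G/L$. That sum vanishes unless $H$ lies in a conjugate of $L$. If both containments hold, then $H$ and $L$ are conjugate. ∎

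**Definition 2.** For a 2-group $G$ of permutations of the $n$ indices, let $J$ be the set of fixed indices, and put $m=|J|$ and $s=n-m$. Let $\mathcal H$ contain one subgroup for each type of nontrivial orbit of indices. Let $k_H$ be the number of index orbits of type $H$. Thus
$$d(G)=\sum_{H\in\mathcal H}[G:H].$$
We assume $m\ge1$.

**Proposition 6.** *A $G$-symmetric decomposition has at least $R(m)$ fixed terms, and at least $\rho(m,k_H)$ orbits of type $H$ for each $H\in\mathcal H$. Hence*
$$R_G(n)\ge R(m)+\sum_{H\in\mathcal H}[G:H]\,\rho(m,k_H)\ge R(m)+d(G)m^2.$$

*Proof.* Apply Lemma 5 with $H=G$ and with $X,Y,Z$ supported on $J\times J$. It shows that the fixed terms alone restrict to a decomposition of $\mathcal T_J$. If the original decomposition is $\triangle$-symmetric, then so is this one, because $\triangle$ commutes with $G$.

Now let $H\in\mathcal H$. From each index orbit of type $H$, choose an index whose stabilizer is exactly $H$. Call the resulting set $S$. Let $X,Y,Z$ be supported on $J\times J$, $J\times S$ and $S\times J$, respectively. Then $X$ is $G$-fixed and $Y,Z$ are $H$-fixed.

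For $g\notin H$, the sets $gS$ and $S$ are disjoint. Thus $\operatorname{tr}(X\widehat YZ)=\operatorname{tr}(XYZ)$, and this form is $\mathcal T^{\langle m,m,k_H\rangle}$. By Lemma 5, its rank is at most the number of orbits of terms of type $H$. ∎

## 4 Constructing Symmetric Decompositions

The schoolbook decomposition of the border has $3sm^2$ terms. To approach Proposition 6, we first let the three parts of the border share their terms. We then let index orbits of the same type share terms too.

### 4.1 Three-way aggregation

**Lemma 7.** *Suppose that $|J|=q^2$ and that $d=|\Omega|$ is even. Then $\mathcal B_{J,\Omega}$ has a decomposition of rank at most*
$$(d+2)q^4+51(d+1)q^3$$
*that is symmetric under $\triangle$ and all permutations of $\Omega$. All but at most $d(q^4+51q^3)$ terms are fixed by every such permutation.*

*Proof.* Identify $J$ with $(\mathbb Z/q\mathbb Z)^2$. Let $\Sigma$ be the set of the $q^4$ tuples $(\alpha,\beta,\gamma_1,\gamma_2,\gamma_3)$ over $\mathbb Z/q\mathbb Z$ with $\gamma_1+\gamma_2+\gamma_3=0$. To each tuple attach six indices
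$$i_\nu=(\alpha,\gamma_{\nu-1}),\qquad j_\nu=(\beta,\gamma_\nu),$$
where $\nu$ is read mod 3. These have two properties.

1. Each pair $(i_\nu,j_\nu)$ runs through $J\times J$ exactly once as the tuple runs through $\Sigma$.
2. Any two $i$'s share a coordinate, as do any two $j$'s, and as do $i_{\nu+1}$ and $j_\nu$. Each such pair therefore takes at most $q^3$ values.

Let $v=(v_i,v'_i)_{i\in J}$ be a family of linear forms on matrices. Write $x_i=v_i(X)$ and $x'_i=v'_i(X)$, and similarly for $Y$ and $Z$. Define
$$P(v)=\sum_\Sigma\big(X_{i_1j_1}+x_{i_2}+x'_{j_3}\big)\big(Y_{i_2j_2}+y_{i_3}+y'_{j_1}\big)\big(Z_{i_3j_3}+z_{i_1}+z'_{j_2}\big).\tag{3}$$
This list of $q^4$ terms is $\triangle$-symmetric, as one sees by rotating $(\gamma_1,\gamma_2,\gamma_3)$.

Expanding (3) gives 27 sums over $\Sigma$. We group them as
$$P(v)=P(0)+L(v)+Q(v)+E(v).\tag{4}$$
Here $L(v)$ consists of the six sums with one lowercase factor, so it is linear in $v$. The form $Q(v)$ consists of the sums of
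$$X_{i_1j_1}y'_{j_1}z_{i_1},\qquad Y_{i_2j_2}z'_{j_2}x_{i_2},\qquad Z_{i_3j_3}x'_{j_3}y_{i_3}.$$
By property 1,
$$Q(v)=\sum_{i,j\in J}\big(X_{ij}y'_jz_i+Y_{ij}z'_jx_i+Z_{ij}x'_jy_i\big).$$
The error $E(v)$ consists of the remaining 17 sums. Each of the four groups is $\triangle$-invariant.

Every sum in $E(v)$ has two lowercase factors whose indices form a pair from property 2:

- If the only uppercase factor is $X_{i_1j_1}$, the pair is $(i_3,i_1)$, $(i_3,j_2)$ or $(j_1,j_2)$. The cases of $Y$ and $Z$ follow by rotation.
- If all three factors are lowercase, then two of their indices are both $i$'s or both $j$'s.

Collecting summands by the value of this pair writes each sum with at most $q^3$ terms. After tripling, we have a $\triangle$-symmetric formula for $E(v)$ with at most $51q^3$ terms. We use the same formula for every $v$.

For each $h\in\Omega$, define a family $v^h$ by
$$x_i=X_{hi},\qquad x'_j=X_{jh}+\sum_{l\in\Omega}X_{jl}.$$
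Put $v^*=\sum_{h\in\Omega}v^h$. Since $d$ is even, $v^*$ is given by $x_i=\sum_lX_{li}$ and $x'_j=\sum_lX_{jl}$. We claim that
$$\mathcal B_{J,\Omega}=P(0)+\sum_{h\in\Omega\cup\{*\}}\big(P(v^h)+E(v^h)\big).\tag{5}$$

Substitute (4) into the right side. The errors cancel. The form $P(0)$ occurs $d+2$ times, so it cancels too. The linear parts add up to $L(v^*+v^*)=0$. Finally,
$$\sum_{h\in\Omega}\Big(Y_{jh}+\sum_lY_{jl}\Big)Z_{hi}+\Big(\sum_lY_{jl}\Big)\Big(\sum_lZ_{li}\Big)=\sum_{h\in\Omega}Y_{jh}Z_{hi}.$$
This identity and its two rotations show that the forms $Q(v^h)$ add up to $\mathcal B_{J,\Omega}$. This proves (5).

A permutation of $\Omega$ permutes the families $v^h$ for $h\in\Omega$. It fixes $v^*$ and all entries indexed by $J\times J$. So (5) has the required symmetries, and both counts follow. ∎

### 4.2 Thin products

The next estimate is due to Brockett and Dobkin [9]. We include a proof valid over every field of characteristic 2. It extends the pairing of Hopcroft and Kerr [17] by partitioning a dense bipartite graph into induced matchings, an idea found in [18].

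**Lemma 8.** *For fixed $k$, we have $\rho(m,k)=(1+o(1))m^2$.*

*Proof.* First take $k=2$. We must compute all the values $x_uy_w+x'_uy'_w$.

For indexing purposes only, choose a finite field $K$ of characteristic 2 and an additive subgroup $A$ of order $b\ge2$. Let $u,w$ range over $K^{A\setminus\{0\}}$, a set of size $M=|K|^{b-1}$. Call $(u,w)$ *close* if $u$ and $w$ agree in some coordinate. There are at most $bM^2/|K|$ close pairs. For each of them, compute all four products of $x_u$ or $x'_u$ with $y_w$ or $y'_w$.

For any other pair, define the nonzero vector $e$ by $e_c=(u_c+w_c)/c$. Form the class
$$\{(u_\tau,w_\tau):\tau\in A\},\qquad u_\tau=u+\tau e,\quad w_\tau=w+\tau e.$$
Its $b$ members have the same sum $u+w$, and hence the same $e$. So these classes partition the pairs that are not close. For $\sigma\ne\tau$, the pair $(u_\sigma,w_\tau)$ is close, since its members agree in coordinate $\sigma+\tau$.

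For each class, compute $p=(\sum_\tau x_{u_\tau})(\sum_\tau y_{w_\tau})$. For each $\tau$, also compute the product $p_\tau$ obtained from $p$ by replacing $x_{u_\tau},y_{w_\tau}$ with $x'_{u_\tau},y'_{w_\tau}$. Then $p+p_\tau$ is the required value at $(u_\tau,w_\tau)$ plus products belonging to close pairs. Therefore
$$\rho(M,2)\le(1+1/b+4b/|K|)M^2.$$

The factor in parentheses can be made arbitrarily close to 1. Taking a fixed Kronecker power gives, for any $k$ and $\delta>0$, an $M$ with $\rho(M,k)\le(1+\delta)M^2$. The lemma follows from (1) and the bound $\rho(m,k)\le\lceil m/M\rceil^2\rho(M,k)$. ∎

### 4.3 The full decomposition

**Proposition 9.** *In the setting of Definition 2, let $G$ be nontrivial, and put $d=d(G)$ and $k=\max_Hk_H$. For every $M\ge1$, with $q=\lceil\sqrt{m/M}\,\rceil$,*
$$R_G(n)\le R(m)+\rho(M,k)\big((d+2)q^4+51(d+1)q^3\big)+3ns^2.$$

*Proof.* Use (2), with $\Omega$ the set of indices that $G$ moves. Decompose the core with $R(m)$ terms supported on $J\times J$. These are fixed by $G$. Decompose the corner into its monomials.

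For the border, let $\Omega'=\bigsqcup_{H\in\mathcal H}G/H$, which has even size $d$, and let $J'$ be a set of size $q^2$. Embed $J$ in $J'\times\{1,\dots,M\}$, and embed $\Omega$ equivariantly in $\Omega'\times\{1,\dots,k\}$. Pad the inputs with zeros.

For $i,j\in J'$ and $h\in\Omega'$, the inputs now have blocks $X_{ij}$, $X_{jh}$ and $X_{hi}$ of sizes $M\times M$, $M\times k$ and $k\times M$. Take an optimal decomposition $\sum_ea_eb_ec_e$ of $\mathcal T^{\langle M,M,k\rangle}$, and set
$$X^e_{ij}=a_e(X_{ij}),\qquad X^e_{jh}=b_e(X_{jh}),\qquad X^e_{hi}=c_e(X_{hi}).$$
Define $Y^e$ and $Z^e$ by the same formulas. Then
$$\mathcal B_{J,\Omega}(X,Y,Z)=\sum_e\mathcal B_{J',\Omega'}(X^e,Y^e,Z^e).$$

Apply Lemma 7 to each of the $\rho(M,k)$ summands. The map $X\mapsto X^e$ commutes with $G$ and is the same for all three inputs. It therefore preserves both $G$-symmetry and $\triangle$-symmetry. ∎

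## 5 Comparison with Optimal Decompositions

Propositions 6 and 9 compare $R_G(n)$ with $R(m)$. It remains to control $R(n)-R(m)$.

**Lemma 10.**

*(a) For $1\le s<n$, we have $R(n)-R(n-s)\le3\rho(n-s,s)+3ns^2$.*

*(b) For fixed $0<\theta<\omega$, the set*
$$\mathcal E_\theta=\{n: R(n)-R(n-s)>sn^\theta\text{ for some }1\le s\le n\}$$
*has at most $N^{\omega-\theta+o(1)}$ elements up to $N$.*

*Proof.* For (a), use (2). Decompose one of the three parts of the border optimally, and use its cyclic images for the other two.

For (b), we use the usual covering argument for a maximal inequality. Take the largest $n\in\mathcal E_\theta\cap(N/2,N]$, choose a corresponding $s$, and record the interval $(n-s,n]$. Repeat with the largest element of this set that is not yet covered.

The recorded intervals are disjoint and lie in $(0,N]$. Across each one, the nondecreasing function $R$ grows by at least $(N/2)^\theta$ times the length of the interval. Their total length is therefore at most
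$$R(N)/(N/2)^\theta\le N^{\omega-\theta+o(1)}.$$
Summing over dyadic ranges proves (b). ∎

Define $\mathcal E=\mathcal E_{1.997}$. Since $\omega<2.376$, this set has $O(N^{0.38})$ elements up to $N$. For every fixed $s$,
$$R(n)-R(n-s)=o(n^2)\qquad(n\to\infty,\ n\notin\mathcal E).\tag{6}$$

### 5.1 Transvection symmetry

*Proof of Theorem 1.* Take $F$ to be a transposition, so that $d=s=2$ and $k=1$. Proposition 6 gives the first lower bound. Proposition 9 with $M=1$ gives the first upper bound, since $q^4=n^2+O(n^{3/2})$ and $q^3=O(n^{3/2})$. The bounds on $R_F(n)-R(n)$ follow from (6) and monotonicity.

By Proposition 6, at least $2(n-2)^2$ terms are not fixed. By Lemma 7, our construction has at most $2(q^4+51q^3)+12n=2n^2+O(n^{3/2})$ such terms. ∎

### 5.2 Permutation-sandwich symmetry

*Proof of Theorem 2.* Here $s$, $d$ and $k$ are fixed. Proposition 6 gives
$$R_G(n)-R(n)\ge d(n-s)^2-\big(R(n)-R(n-s)\big).$$
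By Lemmas 8 and 10(a), the subtracted quantity is at most $(3+o(1))n^2$. By (6), it is $o(n^2)$ outside $\mathcal E$.

For the upper bound, fix $\delta>0$ and use Lemma 8 to choose $M$ with $\rho(M,k)\le(1+\delta)M^2$. Since $q^4=m^2/M^2+O(n^{3/2})$, Proposition 9 gives
$$R_G(n)\le R(n)+(1+\delta)(d+2)n^2+O_{G,\delta}(n^{3/2}).$$
As $\delta$ is arbitrary, the upper bound follows.

Finally, $d$ is positive and even. If $d=2$, all moved indices have the same normal stabilizer $H$ of index 2. Then $H$ fixes every index, so $H$ is trivial and $|G|=2$. Thus $|G|\ge4$ implies $d\ge4$, and $R_G(n)-R(n)\ge(1-o(1))n^2$. ∎

*Proof of Theorem 3.* The $t$ nontrivial orbits of the abelian group $G_t$ have distinct stabilizers. So $d=s=2t$ and $k=1$. Proposition 9 with $M=1$ gives
$$R_{G_t}(n)-R(n)\le(2t+2)n^2+O(tn^{3/2}+t^2n).$$
Proposition 6 and Lemma 10(a) give
$$R_{G_t}(n)-R(n)\ge2t(n-2t)^2-3\rho(n,2t)-12nt^2.$$
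Splitting into square blocks shows that $\rho(n,2t)\le\lceil n/(2t)\rceil^2\rho(2t,2t)=O(t^{0.38}n^2)$. ∎

### 5.3 Involute-sandwich symmetry

*Proof of Theorem 4.* Take $F$ to be a product of $k$ disjoint transpositions, and put $m=n-2k=(1-o(1))n$. Proposition 6 gives
$$R_F(n)\ge R(m)+2\rho(m,k).$$
Let $\theta=\omega-1+\varepsilon/10$. By Lemma 10(b), $\mathcal E_\theta$ has density zero. For $n$ outside it, (1) gives
$$\frac{R(n)-R(m)}{\rho(m,k)}\le\frac{2kn^\theta}{(m^2k)^{\omega/3}}=O\big(n^{\varepsilon/10}(k/n)^{1-\omega/3}\big)=O(n^{-\varepsilon/10}),$$
because $1-\omega/3>1/5$. This proves the lower bound.

For the upper bound, split the moved indices into two sets $\Omega_1,\Omega_2$ of size $k$ that $F$ exchanges. Use $R(m)$ terms for the core. Take a $\triangle$-symmetric decomposition of $\mathcal B_{J,\Omega_1}$ with $3\rho(m,k)$ terms, and use its image under $F$ for $\mathcal B_{J,\Omega_2}$.

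The partition $J,\Omega_1,\Omega_2$ divides the corner into 20 block products, which $F$ exchanges in pairs. Each has rank at most $\lceil n/k\rceil\rho(k,k)\le n^{1+o(1)}k^{\omega-1}$. Decompose one product from each pair, add the images under $F$, and triple the result. By (1), the number of corner terms divided by $\rho(m,k)$ is at most
$$n^{o(1)}(k/n)^{2\omega/3-1}\le n^{-\varepsilon/3+o(1)}.$$
Hence $R_F(n)\le R(n)+(6+o(1))\rho(m,k)$. ∎

## 6 Conclusion

Over $\mathbb Z/2\mathbb Z$, the group $\langle\triangle,\phi_{F,F,F}\rangle$ with $F$ a transvection preserves optimal decompositions for $n=2,3$. We showed that in characteristic 2 it does so for at most $O(N^{0.38})$ sizes $n\le N$. The same holds for $\phi_{F,F,F}$ alone.

We have not removed the exceptional set for a single transvection. A bound $R(n)-R(n-2)<2(n-2)^2$ for all large $n$ would rule out symmetric optimal decompositions at all large sizes. A better count of the non-fixed terms cannot raise the leading constant 2, by the last assertion of Theorem 1.

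The gap between the constants 2 and 4 also remains open. It comes from the sums $P(0)$ and $P(v^*)$ in (5), and one could try to absorb them into the decomposition of the core.

Finally, our bounds do not show that $\langle\triangle\rangle$ or $\langle\triangle,\intercal\rangle$ raises the rank. Nor do they cover involutions that move almost every coordinate, such as the reversal used in [4]. For almost all $n$, Theorem 4 shows that conjugation by an involution $F$ can preserve an optimal decomposition only if $\operatorname{rank}(F-I)>n^{1-\varepsilon}$.

| group $G$ | lower bound on $R_G(n)-R(n)$ | upper bound | range |
|---|---|---|---|
| one transvection | $2n^2$ | $4n^2$ | $n\notin\mathcal E$ |
| fixed permutation 2-group, order $\ge4$ | $(d(G)-3)n^2$ | $(d(G)+2)n^2$ | all large $n$ |
| fixed nontrivial permutation 2-group | $d(G)n^2$ | $(d(G)+2)n^2$ | $n\notin\mathcal E$ |
| generated by $t$ disjoint transpositions | $2tn^2$ | $2tn^2$ | $t\to\infty$, $t=o(n)$ |
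| one involution, $k=\operatorname{rank}(F-I)$ | $2\rho(n-2k,k)$ | $6\rho(n-2k,k)$ | almost all $n$, $k\le n^{1-\varepsilon}$ |

*Table 1: Increase in rank caused by conjugation symmetry in characteristic 2. Each bound holds up to a factor $1+o(1)$.*
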